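# A Short Proof for the Secretary Problem with Predictions and Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

In the secretary problem with predictions and ordering, an algorithm receives a predicted value for every candidate and may choose when the top-predicted candidate arrives. The main theorem of Yiming (2026) asserts a competitive ratio of $\max\{0.229,\frac{1-\epsilon}{1+\epsilon}\}$, where $\epsilon$ is the multiplicative prediction error. We give an elementary proof of this guarantee in the same model, with $0.2331$ in place of $0.229$. Our algorithm has one cutoff and flips one biased coin. Its analysis consists of four explicit events, which involve only the three best candidates and the top-predicted one. Some change of algorithm is necessary: we show that the algorithm printed by Yiming has ratio below $0.195$ on an instance with five candidates.

## 1 INTRODUCTION

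The secretary problem asks for one irrevocable choice among candidates who arrive in random order. When their values are predicted in advance, an algorithm should be optimal if the predictions are exact (*consistency*), lose little if they are nearly exact (*smoothness*), and keep a constant ratio whatever they are (*robustness*).

Yiming (2026) also lets the algorithm schedule the top-predicted candidate. Theorem 1 of that paper expresses all three requirements as the competitive ratio $\max\{0.229,\frac{1-\epsilon}{1+\epsilon}\}$. The argument splits the instances with large error into six cases. It bounds most of them by integrals that depend on the number of mispredicted candidates, and then minimizes over that number.

We prove the guarantee for every instance and every $\epsilon$, using the same information and the same scheduling power. The proof has no integrals, limits or minimization over instance parameters, and it relies on no outside result, not even the classical $1/e$ bound. The idea is to choose the schedule so that the most elementary secretary argument is almost enough.

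Our proof is for a simpler algorithm than Yiming's. Read as a statement about its printed pseudocode, the original theorem is false (Section 7). What we establish in full is that its guarantee is achievable in its model. Larger constants are already known, so the contribution is the proof.

## 2 RELATED WORKS

### 2.1 Secretary problem

The rule of Dynkin (1963) waits until a cutoff $\tau$ and then hires the first candidate who beats all earlier ones. A folklore argument shows that it succeeds with probability at least $\tau(1-\tau)$: it suffices that the second-best candidate arrives before the cutoff and the best one after it. This argument is our starting point.

### 2.2 Secretary problem with predictions

Fujii and Yoshida (2023) introduced the prediction model used here and obtained the constant $0.215$. We use their two-mode hiring rule. Measuring errors against the top prediction alone is also their idea (see their Section 6.1). Balkanski et al. (2024) use events involving a few named candidates to hire the best candidate with probability $1/16$, and our events are of the same kind.

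Balkanski et al. (2026) and Chen and Tang (2026) obtain robustness about $0.306$ in random order. Chen and Tang prove that their constant is optimal and combine it with the term $\frac{1-\epsilon}{1+\epsilon}$. A uniform arrival time is an admissible schedule, so their results imply the guarantee considered here.

The simplest of their algorithms, and the closest to ours, is deterministic and has constant $1/4$. It uses the same form of error test as we do, but has two fallback rules with different cutoffs and a priority between them. In random order, the top-predicted candidate can also arrive at any moment and be hired before an error is seen, which they call the sentinel obstruction. Our schedule removes this obstruction before the cutoff and lets a single fallback rule suffice.

### 2.3 Secretary problem with predictions and ordering

Karisani et al. (2026) fix the arrival time of the top-predicted candidate, randomize the decision to hire it, and obtain the constant $0.262$. Their analysis has seven cases, with bounds that depend on three instance parameters and are evaluated numerically. From Yiming (2026) we take the idea of a finitely supported random schedule with an atom at the cutoff. Our additions are the particular two-point schedule and its analysis.

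## 3 PRELIMINARIES AND PROBLEM FORMULATION

**Candidates and Values.** There are $n$ candidates with unknown values $v_i>0$. We assume $n\ge2$, since a lone candidate can simply be hired. Candidates are ranked by value, with ties broken by index. The best, second-best and (if $n\ge3$) third-best are denoted $i^*$, $j^*$ and $k^*$. A *record* is a candidate who outranks all earlier arrivals.

**Predictions and Error Model.** The algorithm is given predictions $\hat v_i$, but not their error $\epsilon=\max_i|\hat v_i/v_i-1|$. Let $\hat\imath$ be a candidate with the largest prediction, and put $P=\hat v_{\hat\imath}$. Since $\hat v_{i^*}\le P$,

$$(1-\epsilon)\,v_{i^*}\le P\le(1+\epsilon)\,v_{\hat\imath}. \tag{1}$$

**Warnings.** Fix $\theta\in(0,1)$. Call a candidate $i$ *high* if $(1-\theta)v_i>P$, and call $\hat\imath$ *low* if $(1+\theta)v_{\hat\imath}<P$. The set $M$ of *warnings* consists of all high candidates, together with $\hat\imath$ if it is low. Membership in $M$ is fixed by the instance and can be tested on arrival. Anyone who outranks a high candidate is also high.

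**Arrival Process with Ordering.** The arrival times $t_i$ are independent. The algorithm chooses the distribution of $t_{\hat\imath}$, and every other $t_i$ is uniform on $[0,1]$. We ignore the null event that two times coincide. Each value is revealed on arrival, when the candidate must be hired or permanently rejected.

**Objective.** At most one candidate is hired. Let $\mathrm{ALG}$ be its value, or $0$ if nobody is hired. We seek a lower bound on $\mathbb E[\mathrm{ALG}]/v_{i^*}$ that holds on every instance.

## 4 ALGORITHM MOTIVATION

**Two Modes.** In *Prediction* mode the algorithm waits to hire $\hat\imath$. The first warning moves it permanently to *Secretary* mode, in which it hires a record if the time is strictly past a cutoff $\tau$.

**Scheduling $\hat\imath$.** We place $\hat\imath$ at time $\tau$ with probability $\tau$, and at time $2\tau$ otherwise. This has three effects.

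- A warning in $[0,\tau]$ always takes effect before $\hat\imath$ can be hired.
- Like every other candidate, $\hat\imath$ arrives in $[0,\tau]$ with probability $\tau$. The folklore argument therefore need not ask whether $\hat\imath$ is one of the two best.
- The later position leaves a window of length $\tau$ in which a lone high candidate can be hired ahead of $\hat\imath$.

## 5 ALGORITHM

Set

$$\tau=0.37,\qquad c=\tau(1-\tau)=0.2331,\qquad \theta=\frac{1-c}{1+c},$$

so that $\frac{1-\theta}{1+\theta}=c$.

**Algorithm 1** TWO-POINT-DYNKIN

```
Schedule î at time τ with probability τ, and at time 2τ otherwise.
mode ← Prediction
for each candidate i, in order of arrival:
    if i ∈ M:                                           mode ← Secretary
    if mode = Prediction and i = î:                     hire i and stop
    if mode = Secretary and t_i > τ and i is a record:  hire i and stop
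```

Under this schedule,

$$t_{\hat\imath}\ge\tau,\qquad\text{and}\qquad \Pr[t_i\le\tau]=\tau\ \text{ for every } i,\text{ including }\hat\imath. \tag{2}$$

## 6 ANALYSIS OF THE COMPETITIVE RATIO

**Theorem 1.** *On every instance, Algorithm 1 satisfies*

$$\frac{\mathbb E[\mathrm{ALG}]}{v_{i^*}}\ \ge\ \max\left\{0.2331,\ \frac{1-\epsilon}{1+\epsilon}\right\}.$$

*Proof.* If $M=\emptyset$, the algorithm hires $\hat\imath$. By (1), $v_{\hat\imath}/v_{i^*}\ge\frac{1-\epsilon}{1+\epsilon}$. The absence of warnings gives $(1-\theta)v_{i^*}\le P\le(1+\theta)v_{\hat\imath}$, so also $v_{\hat\imath}/v_{i^*}\ge c$.

If $M\ne\emptyset$, then $i^*$ is high or $\hat\imath$ is low. By (1), $\epsilon>\theta$, and hence $\frac{1-\epsilon}{1+\epsilon}<c$. It therefore suffices to hire $i^*$ with probability at least $c$. The three lemmas below show this and cover all possibilities. □

**Lemma 1** (Case 1: $j^*\in M$)**.** *The algorithm hires $i^*$ with probability at least $c$.*

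*Proof.* By (2) and independence, the event

$$t_{j^*}\le\tau<t_{i^*}$$

has probability $\tau(1-\tau)=c$. On this event the warning $j^*$ arrives no later than $\hat\imath$. So the algorithm passes time $\tau$ in Secretary mode without having hired anyone. The only later record is $i^*$, which is hired. □

**Lemma 2** (Case 2: $j^*\notin M$, $i^*\in M$)**.** *The algorithm hires $i^*$ with probability at least $c$.*

*Proof.* Since $j^*$ is not high, $M\subseteq\{i^*,\hat\imath\}$. On the event

$$\tau<t_{i^*}\le t_{\hat\imath},$$

neither $\hat\imath$ nor any warning precedes $i^*$, so nobody is hired before it. Then $i^*$ switches the mode and is hired. The event has probability $(1-\tau)\tau=c$ if $i^*\ne\hat\imath$, and $1-\tau>c$ if $i^*=\hat\imath$. □

**Lemma 3** (Case 3: $M\ne\emptyset$ and $i^*,j^*\notin M$)**.** *The algorithm hires $i^*$ with probability at least $c$.*

*Proof.* Since $i^*$ is not high, nobody is. Thus $M=\{\hat\imath\}$, the candidates $i^*,j^*,\hat\imath$ are distinct, and $k^*$ exists. The algorithm hires the first record whose arrival time is at least $t_{\hat\imath}$ and greater than $\tau$. Consider the disjoint events

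$$A=\{t_{j^*}<t_{\hat\imath}<t_{i^*}\},\qquad B=\{t_{k^*}\le t_{\hat\imath}=\tau<t_{i^*}<t_{j^*}\}.$$

On $A$, the only record from time $t_{\hat\imath}$ onward is $i^*$. On $B$, only $i^*$ or $j^*$ could be a record after $\tau$, and $i^*$ comes first. So $i^*$ is hired on both events. Their probabilities satisfy

$$\Pr[A]=\tau\cdot\tau(1-\tau)+(1-\tau)\cdot2\tau(1-2\tau)=(2-3\tau)\,c=0.89\,c,$$

$$\Pr[B]\ge\tau\cdot\tau\cdot\frac{(1-\tau)^2}{2}=\frac{c^2}{2}>0.11\,c.$$

The second line is an inequality because one factor $\tau$ becomes $1$ when $k^*=\hat\imath$. Hence $\Pr[A]+\Pr[B]>c$. □

### 6.1 Worst-Case Instances

The constant $c$ is exact for Algorithm 1. Take two candidates, with $\hat\imath$ predicted exactly and $i^*$ high and arbitrarily more valuable. Then $i^*$ is hired precisely on the event of Lemma 2.

The schedule cannot simply be dropped. If $t_{\hat\imath}$ were uniform, the ratio on this instance would tend to $(1-\tau)^2/2$. Now take two candidates with $i^*$ not high and $\hat\imath$ low and negligible. Here $i^*$ is hired precisely when $t_{\hat\imath}\le\tau<t_{i^*}$, so the ratio tends to $\tau(1-\tau)$. For every cutoff, one of these two quantities is at most $2/9<0.229$.

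## 7 THE ORIGINAL ALGORITHM

This section is not needed for Theorem 1. It explains why we did not keep ORDERED-LEARNED-DYNKIN, Algorithm 1 of Yiming (2026).

That algorithm uses $\tau=0.3887$ and $\theta=0.627$. It places $\hat\imath$ at $\tau$ with probability $p_0=0.5416$, and otherwise at $\tau+\delta$ or $1$, for a small $\delta>0$. Call $i$ *mispredicted* if $|1-\hat v_i/v_i|>\theta$. We need only the following features of the pseudocode.

- In Prediction mode, only $\hat\imath$ can be hired.
- The first mispredicted arrival starts Secretary mode and sets a value threshold $X$. If that arrival is $\hat\imath$, then $X$ is $1-\theta$ times the second-largest prediction. Otherwise $X=-\infty$.
- From that arrival onward, including the arrival itself, a candidate is hired exactly when it is best so far, arrives strictly after $\tau$, and has value at least the current $X$.
- If nobody is hired, the last arrival is returned.

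**Proposition 1.** *For every $\delta\in(0,1-\tau)$, ORDERED-LEARNED-DYNKIN as printed has ratio below $0.195$ on the instance*

$$v=(1000,4,3,2,1),\qquad \hat v=(4000,3000,3,2,1).$$

*Proof.* Here $\hat\imath=i^*=1$, and the mispredicted candidates are $1$ and $2$.

If $t_1=\tau$, candidate $1$ faces the Secretary-mode test and fails it. It can then be returned only as the last arrival, which has conditional probability $\tau^4$.

If $t_1>\tau$ and $t_2>\tau$, nobody is hired before the earlier of candidates $1$ and $2$. If that is candidate $2$, it is hired. If it is candidate $1$, then $X=0.373\cdot3000>1000$, so candidate $1$ is rejected, and it is not the last arrival.

Candidate $1$ is therefore returned with probability at most

$$p_0\tau^4+(1-p_0)\tau<0.191.$$

Every other candidate is worth at most $0.004\,v_1$, so the ratio is below $0.195$. □

The step that fails is in Lemma 2 of Yiming (2026). It takes $\hat\imath=i^*$ to be hired whenever it arrives at $\tau+\delta$, but the threshold $X$ can prevent this. Theorem 1 shows that the announced guarantee is nevertheless achievable.
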